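# Minimax Limits of Source Localization in the Presence of Brain Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $K$ scalp electrodes can locate a current dipole while the rest of the brain is randomly active. The head has arbitrary smooth layers with anisotropic conductivities, and the dipole moment is unknown. In three dimensions, for evenly spaced electrodes on any patch of the scalp, the minimax mean-squared error over sources within depth $h$ of the brain surface is of order
$$\frac{\nu^2+\sigma^2/K}{nP}\left(h+\frac1{\sqrt K}+\frac1{\log(e+K\nu^2/\sigma^2)}\right)^{5}.$$
Here $\nu^2$ is the intensity of the brain noise, $\sigma^2$ is the sensor noise variance, $P$ is the source power, and $n$ is the number of trials. The bounds are nonasymptotic, hold over the entire brain, and extend to every dimension $d\ge2$. For a superficial source, the error first falls like $K^{-5/2}$ and then only like $(\log K)^{-5}$, and no placement of electrodes avoids the logarithm. The widely used sLORETA estimator attains the rate once a depth penalty is added, and without the penalty under a slightly stronger signal condition. At a fixed depth, the asymptotic error converges to a floor that does not depend on the skull or the scalp. For concentric spheres we also find the exact constant.

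## 1 INTRODUCTION

A long-running question in electroencephalography (EEG) is how much is gained by adding electrodes. Grover and Venkatesh (2017) argued that the usual spatial Nyquist estimates understate the useful number, and Robinson et al. (2017) found experimental support for denser arrays. Barnes et al. (2026) studied the question for source localization. In a ball with power-law decay and independent sensor noise, they showed that the asymptotic minimax risk near the center is proportional to $\sigma^2/(nPK)$.

Much of the noise in EEG, however, is generated by the brain. This *brain noise* passes through the same tissue as the signal, so neighboring electrodes cannot average it away. Barnes et al. close by asking about three things: the limits under such noise at large $K$, the placement of sensors, and whether any existing algorithm reaches the limits at high density.

We address all three for the conductivity equation that governs EEG. Theorems 1 and 2 show that, for evenly spaced arrays, the minimax risk over sources of depth at most $h$ satisfies
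$$\mathcal M(h)\asymp\frac{\nu^2+\sigma^2/K}{nP}\left(h+K^{-\frac1{d-1}}+\frac1{\log(e+K\nu^2/\sigma^2)}\right)^{d+2}\tag{1}$$
whenever $K$ exceeds a constant and $nP\ge\nu^2+\sigma^2/K$. The implied constants do not depend on $h,K,n,P,\nu$ or $\sigma$.

Setting $\nu=0$ gives the rate $\sigma^2/(nPK)$. When brain noise dominates, the sum in parentheses acts as an effective depth. In three dimensions, more electrodes initially help a superficial source much faster than $1/K$. This gain ends when the spacing reaches either the source depth or the logarithmic term. An evenly spaced array comes within a constant factor of the best possible error at a small depth $h$ exactly when $K\gtrsim h^{-2}$ and $\log(K\nu^2/\sigma^2)\gtrsim1/h$.

### 1.1 Relation to Prior Work

The closest result is that of Barnes et al. (2026). Earlier minimax lower bounds treat one-dimensional models (Venkatesh and Grover, 2017; Xu and Coleman, 2020). Mosher et al. (1993) computed Cramér–Rao bounds numerically, and Iivanainen et al. (2021) studied the sampling of random EEG fields in a realistic head. We know of no previous minimax rate for dipole localization under brain noise, even for a spherical head.

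The noise model is a random dipole model in the sense of de Munck et al. (1992). Pascual-Marqui (2002) introduced sLORETA and later showed that, under this noise, its *expected* score peaks at the true source (Pascual-Marqui, 2007). Höltershinken et al. (2024) identified it with a weighted dipole fit. Lahtinen (2026) bounds recovery probabilities on a finite grid in terms of mutual coherence. These works do not give the order of the error or establish minimax optimality.

Our tools have several antecedents. Lemma 1 adapts the frequency function method (Garofalo and Lin, 1986) to the energy, and Proposition 2 is a Bernstein inequality in the spirit of Donnelly and Fefferman (1990). The duality between approximation and unique continuation, with its exponential cost, is used as in Rüland and Salo (2019). Lemma 4 rests on the Carleman computation of Fursikov and Imanuvilov (1996). A Carleman parameter limited by the inverse mesh size also appears for discretized equations (Boyer et al., 2010). The depth penalty follows Dümbgen and Spokoiny (2001).

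### 1.2 Paper Outline

Section 2 sets up the model. Section 3 proves the lower bound in (1), and Section 4 proves the upper bound. Section 5 gives exact constants, and Section 6 discusses what remains open. The appendices contain the risk calculation for the estimator and the Carleman estimate.

## 2 TECHNICAL PRELIMINARIES

Let the head $\Omega\subset\mathbb R^d$, $d\ge2$, and the brain $D\Subset\Omega$ be bounded domains with smooth connected boundaries. The conductivity $\gamma$ is a symmetric, uniformly positive definite matrix field. It may jump across $\partial D$ and across finitely many disjoint smooth closed hypersurfaces in $\Omega\setminus\overline D$. It is smooth up to the boundary on each remaining piece.

A *solution* is a weak solution of $\mathcal Lv:=\operatorname{div}(\gamma\nabla v)=0$. Derivatives on $\partial D$ are taken from inside $D$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_G$ for the $L^2(G)$ norm.

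### 2.1 Sensor Model

The sensors are points $s_1,\dots,s_K\in\partial\Omega$. Only voltage differences are measured, so a measurement $Y$ lies in $\mathcal A=\{a\in\mathbb R^K:\sum_ia_i=0\}$. For $a\in\mathcal A$, let $u_a$ be the solution in $\Omega$ with boundary flux $\sum_ia_i\delta_{s_i}$. By reciprocity, a dipole with moment $q$ at $\theta\in\overline D$ produces
$$a\cdot Y=q\cdot\nabla u_a(\theta)+\nu\int_D\nabla u_a\cdot dW+\sigma\,a\cdot Z,\qquad a\in\mathcal A.\tag{2}$$
Here $W$ is $\mathbb R^d$-valued Gaussian white noise, $Z\sim\mathcal N(0,I_K)$ is independent of $W$, $\nu\ge0$, and $\sigma>0$. Equivalently, $Y\sim\mathcal N(L(\theta)q,\Sigma)$ on $\mathcal A$, where
$$L(\theta)^Ta=\nabla u_a(\theta),\qquad a^T\Sigma a=\nu^2\|\nabla u_a\|_D^2+\sigma^2|a|^2.$$
We observe $n$ independent copies of $Y$. The head and the noise levels are known.

Let $h(\theta)=\operatorname{dist}(\theta,\partial D)$. For $0\le h\le\max_Dh(\theta)$, define
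$$\mathcal M(h)=\inf_{\widehat\theta}\ \sup_{h(\theta)\le h,\ |q|^2\ge P}\mathbb E|\widehat\theta-\theta|^2 .$$
We use the notation
$$\tau^2=\nu^2+\frac{\sigma^2}K,\qquad\delta=K^{-\frac1{d-1}},\qquad\lambda_0=\frac1{\log(e+K\nu^2/\sigma^2)},$$
$$\lambda=\max\{\delta,\lambda_0\},\qquad\ell(\theta)=h(\theta)+\lambda .$$

Fix a nonempty open patch $\Gamma\subset\partial\Omega$ and a constant $A$. An array is *separated* if its sensors are at least $\delta/A$ apart. It is *covering* if every point of $\Gamma$ is within $A\delta$ of a sensor. Evenly spaced means both. Constants $c,C>0$ depend only on $\Omega,D,\gamma,\Gamma,A$ and may change from line to line.

### 2.2 Elliptic Estimates

Let $\widetilde\gamma$ agree with $\gamma$ outside $\overline D$ and be extended smoothly, and positive definitely, through $\overline D$. Let $t$ be the signed distance to $\partial D$, positive outside, and let $\rho$ be the distance to $\partial\Omega$, both in the metric $\widetilde\gamma^{-1}$. Fix $t_0$ so that the collars $\{|t|\le4t_0\}$ and $\{\rho\le4t_0\}$ are smooth and disjoint and meet no other interface. Put $D_s=\{t<s\}$.

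Besides standard elliptic regularity, we use three known facts.

**(i) Regularity at an interface** (McLean, 2000, Chapter 4, rescaled). There is $r_0>0$ such that, for $x\in\overline D$, $r\le r_0$, $j\ge1$, and any solution $v$ in $B(x,2r)$,
$$\sup_{\overline D\cap B(x,3r/2)}|\nabla^jv|\le C_j\,r^{1-j-d/2}\|\nabla v\|_{B(x,2r)}.\tag{3}$$

**(ii) Propagation of smallness.** Let $G\subset\Omega$ be open and connected, let $B\Subset G$ be a ball, and let $G'\Subset G$. There are $C$ and $b\in(0,1)$, depending also on these sets, such that solutions in $G$ satisfy
$$\|\nabla v\|_{G'}\le C\|\nabla v\|_B^{\,b}\,\|\nabla v\|_G^{1-b}.\tag{4}$$
This is Theorem 1.1 of Cârstea and Wang (2020), applied to one interface at a time and combined with the Poincaré and Caccioppoli inequalities. In particular, unique continuation holds across interfaces. It also holds for two constant conductivities separated by a hyperplane.

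**(iii) The Neumann function** (Miranda, 1970). Up to a constant, $u_a=\sum_ia_i\mathcal G(\cdot,s_i)$. In the scalp collar, $|\nabla_x^2\mathcal G(x,s)|\le C|x-s|^{-d}$. The leading singularity of $\mathcal G$ is twice the fundamental solution for the constant matrix $\gamma(s)$, so $|\nabla_x^2\mathcal G(x,s)|\ge c|x-s|^{-d}$ when $|x-s|\le c$. Away from the scalp, $\nabla_x\mathcal G$ is bounded, and hence
$$\|\nabla u_a\|^2_{\{\rho>t_0\}}\le CK|a|^2.\tag{5}$$

We also use the fact that any $\theta,\theta'\in\overline D$ are joined in $\overline D$ by a path of length at most $C|\theta-\theta'|$. For nearby points, the constant can be taken close to one.

### 2.3 The Information Norm

A linear functional $T$ of $\nabla u_a$ has a voltage vector $b_T\in\mathcal A$, defined by $a\cdot b_T=T(u_a)$. A dipole is the functional $T_{\theta,q}(v)=q\cdot\nabla v(\theta)$.

A current $F\in L^2(D_{t_0})^d$ is the functional $v\mapsto\int F\cdot\nabla v$. Its potential $w_F$ is defined by
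$$\int_\Omega\gamma\nabla w_F\cdot\nabla f=\int F\cdot\nabla f\quad\text{for all }f\in H^1(\Omega),\qquad\sum_iw_F(s_i)=0 .$$
Then $b_F=(w_F(s_i))_i$ and $\|w_F\|_{H^1(\Omega)}\le C\|F\|$.

Put $\varepsilon^2=\sigma^2/(K\tau^2)$, so that $e^{-1/\lambda_0}\le\varepsilon^2\le e^{1-1/\lambda_0}$. Define
$$Q(a)=\|\nabla u_a\|_D^2+\varepsilon^2K|a|^2,\qquad N(T)=\sup_{a\ne0}\frac{|T(u_a)|}{\sqrt{Q(a)}}.$$

**Proposition 1.** *For every array, $|\Sigma^{-1/2}b_T|\asymp N(T)/\tau$, and*
$$N(T)^2=\min_{J\in L^2(D)^d}\left\{\|J\|_D^2+\frac{|b_T-b_J|^2}{\varepsilon^2K}\right\}.\tag{6}$$

*Proof.* We have $\tau^2Q(a)=a^T\Sigma a+(\sigma^2/K)\|\nabla u_a\|_D^2$, which is comparable to $a^T\Sigma a$ by (5). Passing to dual norms gives the first claim.

For the second, write $Q(a)=\|Sa\|^2$ with $Sa=(\nabla u_a|_D,\varepsilon\sqrt K\,a)$. The dual norm of $b_T$ is the least norm of a pair $(J,z)$ satisfying $S^*(J,z)=b_J+\varepsilon\sqrt Kz=b_T$. □

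Thus two sources are hard to distinguish when a small background current reproduces their difference up to the sensor noise.

## 3 MINIMAX LOWER BOUNDS

The main step is to show that $Q(a)$ controls $\nabla u_a$ up to a distance of order $\lambda$ *outside* the brain. Every source is then effectively at depth at least $\lambda$. We begin with a convexity property of the energy.

**Lemma 1.** *Let $\gamma$ and $t$ be smooth on a compact collar $\{\alpha\le t\le\beta\}$ whose level sets are closed hypersurfaces, with $\gamma\nabla t\cdot\nabla t=1$. Let $u$ be a solution in $\{\alpha<t<\beta'\}$, where $\beta'\le\beta$, and suppose that*
$$E(s)=\int_{\alpha<t<s}\gamma\nabla u\cdot\nabla u$$
*is finite and positive for $\alpha<s<\beta'$. If $\alpha+t_0\le s_1<s_2<s_3<\beta'$, then*
$$\frac{\log(E(s_2)/E(s_1))}{s_2-s_1}\le C\left(1+\frac{\log(E(s_3)/E(s_2))}{s_3-s_2}\right),\tag{7}$$
*where $C$ is independent of $u$, $\beta'$ and the $s_i$.*

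*Proof.* Let $X=\chi(t)\,\gamma\nabla t\cdot\nabla$, where $\chi$ is smooth, vanishes for $t\le\alpha+t_0/3$, and equals one for $t\ge\alpha+2t_0/3$. Write $\langle f,g\rangle=\int_{\alpha<t<s}\gamma\nabla f\cdot\nabla g$. The coarea formula and the divergence theorem give
$$\frac d{ds}\langle f,g\rangle=\int_{\alpha<t<s}\operatorname{div}\big((\gamma\nabla f\cdot\nabla g)X\big)=\langle Xf,g\rangle+\langle f,Xg\rangle+O\big(\sqrt{\langle f,f\rangle\langle g,g\rangle}\big).$$
With $I=\langle u,Xu\rangle$ and $H=\langle Xu,Xu\rangle$, it follows that
$$E'=2I+O(E),\qquad I'=H+\langle u,X^2u\rangle+O(\sqrt{EH}).$$
Applying Green's formula twice,
$$\langle u,X^2u\rangle=\int_{t=s}Xu\,X^2u\,\frac{dS}{|\nabla t|}=H+\int_{\alpha<t<s}Xu\,[\mathcal L,X]u .$$
The commutator has order two and annihilates constants. The flux of $u$ through $\{t=s\}$ is $Xu/|\nabla t|$. The $H^2$ estimate for the Neumann problem therefore bounds the $L^2$ norm of $\nabla^2u$ on $\operatorname{supp}\chi\cap\{t<s\}$ by $C(\sqrt H+\sqrt E)$. Hence $I'=2H+O(\sqrt{EH}+E)$.

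Put $g=I/E$ and $z=\sqrt{H/E}$, so that $z\ge|g|$. Then
$$g'\ge2z^2-2g^2-C(1+z)\ge2(z-|g|)^2-C(z-|g|)-C(1+|g|)\ge-C'(1+|g|).$$
Since $E'\ge0$, there is $C_0$ with $g_1:=g+C_0\ge1$. Thus $g_1'\ge-Cg_1$, and $g_1(s)\le Cg_1(s')$ for $s\le s'$. As $(\log E)'=2g_1+O(1)$, we get $(\log E)'(s)\le C(1+(\log E)'(s'))$. Average over $s\in[s_1,s_2]$ and $s'\in[s_2,s_3]$. □

In our applications, unique continuation shows that $E$ is either positive or identically zero, and the second case is trivial.

The next lemma says that, on a separated array, brain noise contains an independent sensor noise component that is exponentially small in $1/\delta$.

**Lemma 2.** *For a separated array, $\|\nabla u_a\|_D^2\ge e^{-C/\delta}K|a|^2$ for all $a\in\mathcal A$.*

*Proof.* Let $E(s)$ be the energy of $u_a$ in $\{s<\rho<3t_0\}$. Let $r=c_1\delta$ with $c_1$ small, and let $x_i$ be the point with $\rho=2r$ on the normal geodesic from $s_i$.

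Separation gives $\sum_{j\ne i}|s_i-s_j|^{-d}\le C\delta^{-d}$. By fact (iii) and the Schur test,
$$\Big(\sum_i|\nabla^2u_a(x_i)|^2\Big)^{1/2}\ge(cr^{-d}-C\delta^{-d})|a|\ge\tfrac c2\,r^{-d}|a| .$$
Interior estimates on disjoint balls $B(x_i,cr)$ now give $E(r)\ge cr^{2-d}|a|^2$.

On the layer $\mathcal S=\{r/2<\rho<2r\}$ we have $\sum_j|x-s_j|^{-d}\le Cr^{-d}$ and $\int_{\mathcal S}|x-s_j|^{-d}dx\le C$. By Cauchy–Schwarz, $\|\nabla^2u_a\|_{\mathcal S}^2\le Cr^{-d}|a|^2$. Integrating along normal geodesics,
$$E(r/2)\le CE(r)+Cr^2\|\nabla^2u_a\|_{\mathcal S}^2\le CE(r).$$
Apply Lemma 1 to the function $-\rho$ at the levels $-2t_0,-r,-r/2$. It gives $E(2t_0)\ge e^{-C/\delta}|a|^2$. By (4) and (5),
$$E(2t_0)\le C\|\nabla u_a\|_D^{2b}(K|a|^2)^{1-b}.$$
Since $K\le e^{C/\delta}$, the lemma follows. □

**Proposition 2.** *For a separated array, $\theta\in\overline D$ and $j\ge1$,*
$$|\nabla^ju_a(\theta)|\le C_j\,\ell(\theta)^{1-j-d/2}\sqrt{Q(a)}.\tag{8}$$
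*For an arbitrary array, the same holds with $\lambda_0$ in place of $\lambda$.*

*Proof.* The definition of $Q$ gives $K|a|^2\le e^{1/\lambda_0}Q(a)$. Together with Lemma 2, this yields
$$K|a|^2\le e^{C/\lambda}Q(a).\tag{9}$$
This is the only property of the array that we use, so the same proof covers both claims.

We first remove the jump at $\partial D$. Let $v$ solve $\operatorname{div}(\widetilde\gamma\nabla v)=0$ in $D_{3t_0}$ with boundary values $u_a$, and put $z=u_a-v$. Then
$$\int\widetilde\gamma\nabla z\cdot\nabla z=\int_D(\widetilde\gamma-\gamma)\nabla u_a\cdot\nabla z,$$
so $\|\nabla z\|^2\le CQ(a)$.

Let $E(s)$ be the $\widetilde\gamma$-energy of $v$ in $\{-t_0<t<s\}$. We have $E(0)\le CQ(a)$, and $E(2t_0)\le e^{C/\lambda}Q(a)$ by (5) and (9). If $E(t_0\lambda)\ge Q(a)$, then (7) at the levels $0,t_0\lambda,2t_0$ gives $E(t_0\lambda)\le CE(0)$. In either case,
$$\|\nabla u_a\|_{D_{t_0\lambda}}^2\le CQ(a).$$
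The set $D_{t_0\lambda}$ contains $B(\theta,c\ell(\theta))$, so (3) gives (8). □

**Theorem 1.** *Suppose that $nP\ge\tau^2$. For every separated array,*
$$\mathcal M(h)\ge c\,\frac{\tau^2}{nP}(h+\lambda)^{d+2}.$$
*For every placement of $K$ sensors, the same bound holds with $\lambda_0$ in place of $\lambda$. Both bounds remain true when $q$ is known.*

*Proof.* Fix $q$ with $|q|^2=P$ and $\theta$ with $h(\theta)=h$. Write $\ell=\ell(\theta)$, and put
$$r=c_1\tau\ell^{1+d/2}/\sqrt{nP}\le Cc_1\ell .$$
The set of points of depth at most $h$ is connected and contains $\partial D$. For small $c_1$, it therefore contains a point $\theta'$ with $|\theta-\theta'|=r$.

Integrating (8) with $j=2$ along a short path gives
$$N(T_{\theta,q}-T_{\theta',q})\le C\sqrt P\,r\,\ell^{-1-d/2}.$$
By Proposition 1, the Kullback–Leibler divergence between the two laws of the $n$ observations is at most $Cc_1^2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $\mathcal M(h)\ge cr^2$. □

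## 4 ACHIEVABLE MINIMAX RATES

Let $\overline Y$ be the sample mean and put $y=\sqrt n\,\Sigma^{-1/2}\overline Y$. Let $\Pi(\theta)$ be the orthogonal projection onto the range of $\Sigma^{-1/2}L(\theta)$. Up to a constant factor, $|\Pi(\theta)y|^2$ is the sLORETA score with regularization parameter $\sigma^2/\nu^2$. Its maximizer $\widehat\theta_{\rm S}$ over $\overline D$ is also the maximum likelihood estimator (Höltershinken et al., 2024).

There are many more resolvable locations near the surface than at depth. To account for this, we also consider
$$\widehat\theta\in\arg\max_{\theta\in\overline D}\big\{|\Pi(\theta)y|-\operatorname{pen}(\theta)\big\},\qquad\operatorname{pen}(\theta)=\sqrt{2d\log\frac{\ell_*}{\ell(\theta)}},\tag{10}$$
where $\ell_*=e\max_D\ell$.

A global risk bound needs a converse to Proposition 2 for all pairs of dipoles. We first show that local solutions distinguish them.

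**Lemma 3.** *After decreasing $r_0$, the following holds. Let $\theta,\theta'\in\overline D$ with $|\theta-\theta'|\le r\le r_0$, and put*
$$T=T_{\theta,q}-T_{\theta',q'},\qquad[T]=r^{-d/2}\big(|q-q'|+|q|\,|\theta-\theta'|/r\big).$$

*(i) There is a current $F$ supported in $\overline{B(\theta,2r)}$, with $\|F\|\le C[T]$, that agrees with $T$ on all solutions in $H^1(B(\theta,2r))$.*

*(ii) There is a solution $v$ in $B(\theta,4r)$ with $\|\nabla v\|\le1$ and $T(v)\ge c[T]$.*

*Proof.* Write
$$T(v)=(q-q')\cdot\nabla v(\theta')-q\cdot\big(\nabla v(\theta')-\nabla v(\theta)\big).$$
Part (i) follows from (3) and the Riesz representation theorem.

Suppose that (ii) fails along a sequence with $r\to0$ and $c\to0$. Rescale so that $\theta=0$ and $r=1$, and normalize $[T]=1$. Along a subsequence, the rescaled brain converges to a half-space or to $\mathbb R^d$. The conductivity converges almost everywhere to a field $\gamma_\infty$ that equals a constant $\gamma_-$ there and is constant on the complement. The functionals converge on $C^2$ functions to one of
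$$T_\infty(v)=p_0\cdot\nabla v(0)+p_1\cdot\nabla v(z),\qquad T_\infty(v)=p_0\cdot\nabla v(0)+p_1\cdot\nabla^2v(0)z,$$
where $z\neq0$ and $(p_0,p_1)\ne0$.

Take $\zeta=\gamma_-^{-1/2}(\omega+i\omega')$ with $\omega,\omega'$ orthonormal. Then $e^{s\zeta\cdot x}$ is a solution for $\gamma_-$ for every $s$. Choose $\omega$ so that $\zeta$ has nonzero product with each nonzero vector among $p_0,p_1,z$. In the two cases, $T_\infty(e^{s\zeta\cdot x})$ equals
$$s\,p_0\cdot\zeta+s\,(p_1\cdot\zeta)e^{s\zeta\cdot z}\qquad\text{or}\qquad s\,p_0\cdot\zeta+s^2(p_1\cdot\zeta)(z\cdot\zeta).$$
Neither expression vanishes identically in $s$. Fix $s$ at which it is nonzero.

Extend this exponential across the flat interface as a solution for $\gamma_\infty$. To do so, keep its tangential factor and solve the ordinary differential equation in the normal variable, matching the value and the flux. Its real or imaginary part $V$ has $T_\infty(V)\ne0$.

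Let $v_k$ solve the $k$th rescaled equation in $B(0,4)$ with boundary values $V$. Then
$$\|\nabla(v_k-V)\|\le C\|(\gamma_k-\gamma_\infty)\nabla V\|\to0 .$$
By (3), the $v_k$ are bounded in $C^3$ on the rescaled brain within $B(0,3)$. Interpolation shows that their first two derivatives converge there, within $B(0,2)$, to those of the chosen part of the exponential. Hence $T_k(v_k)\to T_\infty(V)\ne0$ while $\|\nabla v_k\|$ stays bounded, which is a contradiction. □

Next we show that point samples on a patch control a potential, with an error exponentially small in the inverse spacing. The scalp need not be analytic. Write $|w|_K^2=K^{-1}\sum_iw(s_i)^2$.

**Lemma 4.** *There are a ball $B_0\Subset\{0<\rho<t_0\}$ and constants $\kappa\in(0,1)$ and $m_0$ with the following property. For a covering array, let $w\in H^1(\Omega)$ be a solution in $\{\rho<4t_0\}$ with zero flux on $\partial\Omega$. Then*
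$$\|w\|_{B_0}\le C\big(e^{\kappa m}|w|_K+e^{-2\kappa m}\|w\|_{H^1(\Omega)}\big),\qquad m_0\le m\le c/\delta .\tag{11}$$

The proof is in Appendix B.

**Proposition 3.** *There is $K_0$ such that, for covering arrays with $K\ge K_0$, all $\theta,\theta'\in\overline D$, and all $q,q'$,*
$$N(T_{\theta,q}-T_{\theta',q'})\ge c\,|q|\,\ell(\theta)^{-d/2}\min\left\{1,\frac{|\theta-\theta'|}{\ell(\theta)}\right\}.\tag{12}$$
*Moreover, $N(T_{\theta,q})\ge c|q|\ell(\theta)^{-d/2}$.*

*Proof.* *Step 1: replace the dipoles by currents.* For $M\ge1$, put $\Lambda=\min\{M\lambda,1\}$ and $\ell_M(\theta)=h(\theta)+\Lambda$. Fix a small $\beta>0$, independent of $M$, and let $T=T_{\theta,q}-T_{\theta',q'}$.

- If $|\theta-\theta'|\le\beta\ell_M(\theta)$, apply Lemma 3 to $T$ with $r=\beta\ell_M(\theta)$, and let $S=[T]$.
- Otherwise, apply it to each dipole separately, with radii $\beta\ell_M(\theta)/20$ and $\beta\ell_M(\theta')/20$. Both radii are at most $|\theta-\theta'|/10$. Let $S$ be the larger of $[T_{\theta,q}]$ and $[T_{\theta',q'}]$.

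We may assume $S>0$. In both cases, $T/S$ has the same voltages as a current $F$ with the following properties. It satisfies $\|F\|\le C$ and is supported in the closure of $B(x,2r)\cup B(x',2r')$, where $r\asymp\ell_M(x)$ and $r,r'\le|x-x'|/10$. The second ball is absent in the first case. There is also a solution $v$ in $B(x,4r)$, with mean zero, such that
$$\|\nabla v\|\le1,\qquad\int_{B(x,2r)}F\cdot\nabla v\ge c.\tag{13}$$
Both balls lie within distance $2\beta\Lambda$ of $D$. We choose $\beta$ so that $\operatorname{supp}F\subset D_{t_0\Lambda/2}$.

It suffices to find $M$ such that $N(F)\ge1/M$ whenever $K\ge M$. Indeed, $\ell\le\ell_M\le M\ell$, so the bound $N(T)\ge S/M$ implies (12). Taking $\theta'=\theta$ and $q'=0$ gives the last claim.

Suppose there is no such $M$. Then there is a sequence of configurations with $M\to\infty$, $K\to\infty$ and $N(F)\to0$. We omit the sequence index and pass to subsequences freely. Let $J$ attain the minimum in (6), and put $w=w_{F-J}$. Then
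$$\|J\|\to0,\qquad|w|_K=o(\varepsilon),\qquad\|w\|_{H^1(\Omega)}\le C.\tag{14}$$

*Step 2: at scale $r$, the limit of $w$ is constant outside the balls.*

Suppose first that $r$ is bounded below. The balls converge to disjoint closed balls in $\Omega$, the second possibly a point. A weak limit of $w$ is a solution on their complement, which is connected. Apply (11) with $m$ fixed, pass to the limit, and then let $m\to\infty$. The limit vanishes on $B_0$, and hence on the whole complement.

Suppose instead that $r\to0$. Then $\Lambda=M\lambda\to0$. Since $\varepsilon\le Ce^{-1/(2\lambda)}$ and $\lambda\ge\delta$, we may use (11) with $m$ a small multiple of $1/\lambda$. This gives $\|w\|_{B_0}\le Ce^{-c/\lambda}$.

Let $E(s)$ be the energy of $w$ in $\{s<t<3t_0\}$. Caccioppoli's inequality and (4), applied in $\Omega\setminus\overline{D_{t_0}}$, give $E(2t_0)\le Ce^{-c/\lambda}$. Put $s=t_0\Lambda$. Lemma 1, for the function $-t$ at the levels $-2t_0,-2s,-s$, gives
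$$\log\frac{E(2s)}{E(2t_0)}\le C+\frac C{M\lambda}\log\frac{E(s)}{E(2s)}.$$
If $E(2s)$ were bounded below, the left side would be at least $c/\lambda-O(1)$, while the right side would be $O(1/(M\lambda))$. This is impossible, so $E(2s)\to0$.

Now consider $r^{d/2-1}w(x+r\,\cdot)$. After subtracting constants, these functions converge weakly in $H^1_{\rm loc}(\mathbb R^d)$. The limiting conductivity is constant on each side of a hyperplane. The second ball either converges or leaves every compact set. The limit is therefore a solution outside at most two disjoint closed balls. Since $h(x)+s\le Cr$ and $E(2s)\to0$, it is constant on a half-space. By unique continuation, it is constant outside the balls.

*Step 3: test against $v$.* Let $\chi$ equal one on $B(x,5r/2)$ and vanish outside $B(x,7r/2)$, with $|\nabla\chi|\le C/r$. For any constant $k$, the equations for $w$ and $v$ give
$$\int_{B(x,2r)}F\cdot\nabla v-\int J\cdot\nabla(\chi v)=\int\gamma\nabla\chi\cdot\big(v\nabla w-(w-k)\nabla v\big).$$
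The term containing $J$ tends to zero by (14) and Poincaré's inequality. On the rescaled annulus, Step 2 and Rellich's theorem show that $\nabla w\rightharpoonup0$, that $w-k\to0$ in $L^2$ for suitable $k$, and that $v$ converges in $L^2$. Thus the right side tends to zero, contradicting (13). □

**Theorem 2.** *For every covering array with $K\ge K_0$, every $\theta\in\overline D$, and every $q$ with $n|q|^2\ge\tau^2$, the estimator (10) satisfies*
$$\mathbb E|\widehat\theta-\theta|^2\le C\,\frac{\tau^2}{n|q|^2}\,\ell(\theta)^{d+2},\tag{15}$$
*provided that the array is separated or $\lambda_0\ge\delta$. The unpenalized estimator $\widehat\theta_{\rm S}$ satisfies the same bound if $n|q|^2\ge C_1\tau^2\log(e/\lambda)$, for a sufficiently large constant $C_1$.*

*Proof.* Under either alternative, (8) and (12) hold with the same $\ell$. Appendix A deduces the risk bounds from these two inequalities. □

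Theorems 1 and 2 together prove (1).

*Remark 1.* The estimator uses no knowledge of the depth, strength or orientation of the source. For fixed $\nu/\sigma>0$, the extra signal needed by unpenalized sLORETA is a factor of order $\log\log K$.

*Remark 2.* When $\lambda_0\ge\delta$, the upper bound matches the lower bound for *arbitrary* placements. For fixed positive noise levels, this holds for all large $K$. Covering any fixed patch is then optimal up to a constant, at all depths simultaneously.

## 5 EXACT CONSTANTS

In this section $\nu,\sigma>0$ are fixed. A perturbation $(p,e)$ of the moment and the location corresponds to the functional
$$T(v)=p\cdot\nabla v(\theta)+q\cdot\nabla^2v(\theta)e .$$
As in Proposition 1, the Fisher information of one observation is the quadratic form
$$I_K(p,e)=b_T^T\Sigma^{-1}b_T=\frac1{\nu^2}\min_J\Big\{\|J\|_D^2+\frac{\nu^2}{\sigma^2}|b_T-b_J|^2\Big\}.\tag{16}$$
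Let $V_K$ be the trace of the location block of $I_K^{-1}$, with $V_K=\infty$ if $I_K$ is singular.

For $\theta\in D$, $q\ne0$, and an array as in Theorem 2, $V_K$ is the local asymptotic minimax constant (Van der Vaart, 2000, Chapter 8). Appendix A shows that sLORETA attains it:
$$\lim_{n\to\infty}n\,\mathbb E|\widehat\theta_{\rm S}-\theta|^2=V_K.\tag{17}$$

Define
$$I_D(p,e)=\nu^{-2}\sup\{T(v)^2:\ v\text{ is a solution in }D,\ \|\nabla v\|_D\le1\},$$
and define $V_D$ from $I_D$ in the same way. This form involves only the brain and its own conductivity.

**Theorem 3.** *Let $\theta\in D$ and $q\ne0$. Every array satisfies $V_K\ge V_D>0$. Along covering arrays, $V_K\to V_D$ as $K\to\infty$.*

*Proof.* Let $F$ represent $T$ in the closed subspace $\mathcal H\subset L^2(D)^d$ of gradients of solutions. Then $\|F\|^2=\nu^2I_D(p,e)<\infty$. Taking $J=F$ in (16) gives $I_K\le I_D$.

The minimizers $J_K$ are bounded, and $|w_{F-J_K}|_K\to0$. Let $J$ be any weak limit. By Lemma 4 and unique continuation, $w=w_{F-J}$ vanishes outside $D$, so $w\in H_0^1(D)$. For every solution $v\in H^1(D)$, extended to $H^1(\Omega)$,
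$$\int_D(F-J)\cdot\nabla v=\int_D\gamma\nabla w\cdot\nabla v=0 .$$
Hence $F$ is the projection of $J$ onto $\mathcal H$, and $\liminf\|J_K\|\ge\|F\|$. Thus $I_K\to I_D$. The limit is positive definite because it dominates $I_K$, which is positive definite for large $K$ by Proposition 3. □

The skull therefore affects how many sensors are needed, but it does not affect the limiting accuracy. For spheres, both effects can be computed.

**Theorem 4.** *Let $D\Subset\Omega\subset\mathbb R^3$ be concentric balls of radii $r<R$. Let the conductivity be scalar and constant on $D$ and on each of finitely many concentric shells. Consider a radial dipole at depth $h=h_K\to0$, with $h\ge0$, and put*
$$k_*=\frac{\log K}{2r\log(R/r)},\qquad m_j=\int_0^{k_*}k^je^{-2kh}\,dk .$$
*Along arrays that cover the whole sphere,*
$$V_K=(1+o(1))\,\frac{10\pi\nu^2}{|q|^2\,(m_4-m_3^2/m_2)}.\tag{18}$$
*For every other sequence of arrays, the right side is a lower bound.*

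*Proof.* By scaling, take $|q|=1$. Let $Y_{lm}$ be real orthonormal spherical harmonics, and put
$$v_{lm}=(lr)^{-1/2}(|x|/r)^lY_{lm},\qquad l\ge1 .$$
Their gradients form an orthonormal basis of $\mathcal H$.

Continue $v_{lm}$ through the shells as a solution $f_l(|x|)Y_{lm}$. In each shell, $f_l(s)$ is a combination of $s^l$ and $s^{-l-1}$. The ratio $sf_l'/(lf_l)$ moves toward one within a shell and is multiplied by a fixed factor at each interface, so it stays between two positive constants. The $s^l$ term equals $((l+1)f_l+sf_l')/(2l+1)$ and is therefore comparable to $f_l$. It follows that $f_l'(R)\asymp l^{1/2}(R/r)^l$. By reciprocity, the scalp potential of $T-J$ is, up to a constant,
$$\sum_{l,m}\beta_lc_{lm}Y_{lm},\qquad\beta_l\asymp l^{-1/2}(r/R)^l,\qquad c_{lm}=T(v_{lm})-\int_DJ\cdot\nabla v_{lm}.$$

Put $l_*=rk_*$, so that $(r/R)^{2l_*}=1/K$. Define the quadratic form $G_s=\sum_{l\le s}\sum_mT(v_{lm})^2$. We claim that, for fixed $\eta\in(0,1)$ and uniformly over unit vectors $(p,e)$,
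$$G_{(1-\eta)l_*}-o(1)\le\nu^2I_K\le G_{(1+\eta)l_*}+o(1).\tag{19}$$

For the upper bound, choose $J$ in the span of the first $(1+\eta)l_*$ degrees so that those $c_{lm}$ vanish. Since $|T(v_{lm})|\le Cl^C$, the remaining potential is uniformly $O(l_*^CK^{-(1+\eta)/2})$. The second term in (16) then tends to zero for any array.

For the lower bound, the minimizing $J$ and the residual potential $w$ satisfy $\|J\|^2+K|w|_K^2\le Cl_*^C$. Truncating $w$ at degree $2l_*$ changes it uniformly by $O(l_*^C/K)$. By Bernstein's inequality, the absolute value of the truncation is at least half its maximum on a cap of radius $c/l_*$. That cap contains at least $cK/l_*^2$ sensors, so the maximum is $O(l_*^CK^{-1/2})$. Parseval's identity gives
$$\sum_{l\le(1-\eta)l_*}\sum_mc_{lm}^2\le Cl_*^CK^{-\eta}.$$
Bessel's inequality for $J$ completes the proof of (19).

It remains to invert $G_{l_*}$. Place the dipole on the third axis. By reflection symmetry, the form splits into three blocks, with coordinates $(p_j,e_j)$. Euler's identity gives $\partial_3\partial_jv_{lm}(\theta)=\frac{l-1}{r-h}\,\partial_jv_{lm}(\theta)$. With $z=(1-h/r)^2$, the addition theorem gives
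$$\sum_m(\partial_3v_{lm})^2=\frac{l(2l+1)z^{l-1}}{4\pi r^3},\qquad\sum_m(\partial_jv_{lm})^2=\frac{(l+1)(2l+1)z^{l-1}}{8\pi r^3}\quad(j=1,2).$$
Taking Riemann sums in $k=l/r$, the third block is entrywise asymptotic to
$$\frac1{2\pi}\begin{pmatrix}m_2&m_3\\m_3&m_4\end{pmatrix},$$
and each of the other two is asymptotic to half of this matrix.

Let $\Delta=m_4-m_3^2/m_2$. The ratio $\Delta/m_4$ is a positive continuous function of $hk_*\in[0,\infty]$, so inversion preserves small relative errors. The three location variances sum to $(2\pi+4\pi+4\pi)/\Delta$.

The degrees $l=1,2$ bound the least eigenvalue of $G_s$ from below, so the additive errors in (19) are negligible. Changing $k_*$ by a factor $1\pm\eta$ changes each $m_j$ by a factor $1+O(\eta)$. Letting $\eta\to0$ proves the theorem. □

The two extremes of (18) are
$$V_K\sim\frac{160\pi}3\,\frac{\nu^2h^5}{|q|^2}\quad(h\log K\to\infty),\qquad V_K\sim800\pi\,\frac{\nu^2}{|q|^2}\left(\frac{2r\log(R/r)}{\log K}\right)^5\quad(h\log K\to0).$$
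The thickness of the outer layers enters the second expression through $r\log(R/r)$. Their conductivities enter neither.

## 6 CONCLUSIONS

Under brain noise, localization accuracy is set by the largest of three lengths: the source depth, the electrode spacing, and the inverse logarithm of the ratio of brain noise to averaged sensor noise. A depth-penalized form of sLORETA attains the resulting minimax rate in every smooth layered head.

Three questions remain open. (i) The constants in (1) depend on the geometry and are partly obtained by compactness, so they do not describe how the error grows as a sulcus narrows. (ii) The spacing term is proved necessary only for separated arrays, and clustered arrays might do better where that term dominates. (iii) We assumed a known head and spatially white background currents. Correlated currents, or currents confined to a surface, may change the exponent $d+2$.

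## Appendix

### A MEAN-SQUARED ERROR OF THE ESTIMATORS

Write $y=x+g$, where $x=\sqrt n\,\Sigma^{-1/2}L(\theta)q$ and $g$ is standard Gaussian on $\mathcal A$. Let $\ell=\ell(\theta)$. Propositions 1–3 give
$$|x|^2\asymp\frac{n|q|^2}{\tau^2\ell^d}\ge\ell^{-d},\qquad|(I-\Pi(\theta'))x|\ge c|x|\min\Big\{1,\frac{|\theta'-\theta|}\ell\Big\}.\tag{20}$$

They also show that all $d$ singular values of $B(\theta')=\Sigma^{-1/2}L(\theta')$ are of order $\tau^{-1}\ell(\theta')^{-d/2}$, and that $\|\nabla^jB\|\le C_j\tau^{-1}\ell(\theta')^{-j-d/2}$. The orthonormal frame $U=B(B^TB)^{-1/2}$ therefore satisfies $\Pi=UU^T$ and
$$\|\nabla^jU(\theta')\|\le C\ell(\theta')^{-j},\qquad j=1,2.\tag{21}$$

**Noise bounds.** Call $\overline D\cap B(\theta',\ell(\theta')/2)$ the cell of $\theta'$. By (21), both $U$ and $\ell(\theta')\nabla U$ are uniformly bounded and Lipschitz after the cell is rescaled to unit size. Dudley's entropy bound and Gaussian concentration (Boucheron et al., 2013) give, for $u\ge0$,
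$$\Pr\Big(\sup_{\rm cell}|U^Tg|>C+u\Big)\le e^{-u^2/2}.$$
They also show that each moment of
$$Z_0=1+\sup_{\text{cell of }\theta}\big(|U^Tg|+\ell\,|\nabla U^Tg|\big)$$
is bounded by a constant.

By Vitali's lemma, $\overline D$ is covered by the cells of points $\theta_i$ for which the balls $B(\theta_i,\ell(\theta_i)/10)$ are disjoint. Hence $\sum_i\ell(\theta_i)^d\le C$. The penalty varies by at most $C$ on a cell, and $e^{-\operatorname{pen}(\theta_i)^2/2}\le C\ell(\theta_i)^d$. A union bound gives
$$\Pr(Z_*>C+u)\le Ce^{-u^2/2},\qquad Z_*=\sup_{\theta'}\big(|\Pi(\theta')g|-\operatorname{pen}(\theta')\big).\tag{22}$$

Put $r=|\widehat\theta-\theta|/\ell$, $\widehat\Pi=\Pi(\widehat\theta)$ and $\Pi=\Pi(\theta)$. Fix a small $c_2$ such that, when $r\le c_2$, a short path from $\theta$ to $\widehat\theta$ stays in the cell of $\theta$.

**Large errors.** If $r>c_2$, then (20) gives $|\widehat\Pi x|\le(1-c)|x|$. Comparing the objective (10) at $\widehat\theta$ and at $\theta$,
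$$(1-c)|x|+Z_*\ge|x|-Z_*-2\operatorname{pen}(\theta).$$
By (22), and since $|x|^2\ge c\ell^{-d}$,
$$\Pr(r>c_2)\le C\ell^{-C}e^{-c|x|^2}\le C\ell^2/|x|^2.\tag{23}$$

**Small errors.** If $r\le c_2$, then $|(\widehat\Pi-\Pi)g|\le CrZ_0$ and $|\operatorname{pen}(\widehat\theta)-\operatorname{pen}(\theta)|\le Cr$. Optimality of $\widehat\theta$ gives
$$|\widehat\Pi y|^2-|\Pi y|^2\ge-Cr(|x|+Z_0).$$
On the other hand, $\Pi x=x$, so by (20),
$$\begin{aligned}|\widehat\Pi y|^2-|\Pi y|^2&=-|(I-\widehat\Pi)x|^2+2x\cdot(\widehat\Pi-\Pi)g+|\widehat\Pi g|^2-|\Pi g|^2\\&\le-cr^2|x|^2+CrZ_0(|x|+Z_0).\end{aligned}$$
Since $|x|\ge c$, these inequalities imply $r\le CZ_0^2/|x|$. Together with (23) and the boundedness of $D$, this gives $\mathbb E|\widehat\theta-\theta|^2\le C\ell^2/|x|^2$, which is (15).

**The unpenalized estimator.** Repeat the argument with the constant penalty $\sqrt{2d\log(\ell_*/\lambda)}$, whose maximizer is $\widehat\theta_{\rm S}$. This penalty dominates $\operatorname{pen}$, so (22) still holds. The middle expression in (23) becomes $C\lambda^{-C}e^{-c|x|^2}$. Under the stronger signal condition, with $C_1$ large, this is at most $Ce^{-c|x|^2/2}$. The rest of the proof is unchanged, and Theorem 2 follows.

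**Proof of (17).** Fix the array, $\theta\in D$ and $q\neq0$, and let $n\to\infty$. The preceding bounds show that $\sqrt n\,|\widehat\theta_{\rm S}-\theta|$ has a bounded fourth moment. In particular, the estimated location and the fitted moment are consistent.

Applying Proposition 3 to $(\theta+se,q+sp)$ and letting $s\to0$ shows that the derivative of $(q,\theta)\mapsto L(\theta)q$ is injective. The maximum likelihood estimator in this smooth Gaussian model is therefore asymptotically normal with covariance $I_K^{-1}$ (Van der Vaart, 2000, Theorem 5.39). The fourth moment bound gives convergence of second moments. □

### B PROOF OF LEMMA 4

Near a point of $\Gamma$, take boundary normal coordinates $(y,\rho)$ for the metric $\gamma^{-1}$. In this appendix, gradients, measures and the Laplacian $\Delta$ refer to that metric. The operator $\mathcal L-\Delta$ is a vector field. The principal part of $\mathcal L$ is $\partial_\rho^2$ plus a tangential operator, and zero flux means $\partial_\rho w=0$. We write $\oint$ for integration over $\{\rho=0\}$.

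**A Carleman estimate with boundary terms.** Let $\psi=-\rho-|y|^2$, $\varphi=e^{\mu\psi}$ and $\omega=\mu^2\varphi|\nabla\psi|^2$. Let $f$ be smooth and supported near the origin, with $\partial_\rho f=0$ on the boundary. Put $v=e^{m\varphi}f$ and
$$P_1v=\Delta v+m^2|\nabla\varphi|^2v,\qquad P_2v=-2m\nabla\varphi\cdot\nabla v-m(\Delta\varphi+\omega)v .$$
Then $e^{m\varphi}\Delta f=P_1v+P_2v+m\omega v$. With $\partial_{\mathbf n}=-\partial_\rho$, we have $\partial_{\mathbf n}v=m(\partial_{\mathbf n}\varphi)v$ on the boundary. Integration by parts gives
$$\begin{aligned}\int P_1v\,P_2v={}&m\int\big(2\nabla^2\varphi(\nabla v,\nabla v)+\omega|\nabla v|^2\big)+m^3\int\big(2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\omega|\nabla\varphi|^2\big)v^2\\&+m\oint\big(\partial_{\mathbf n}\varphi\,|\nabla v|^2-2\,\partial_{\mathbf n}v\,\nabla\varphi\cdot\nabla v\big)+O\Big(m\int|v||\nabla v|+m^3\oint v^2\Big).\end{aligned}$$

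We have $\nabla^2\varphi=\mu^2\varphi\,d\psi\otimes d\psi+O(\mu\varphi)$ and $|\nabla\psi|\ge1$. For a large fixed $\mu$, the first two integrands are therefore at least $c|\nabla v|^2$ and $cv^2$. Since $\partial_{\mathbf n}\varphi=\mu\varphi>0$, the third term is at least $cm\oint|\nabla v|^2-Cm^3\oint v^2$.

Use $2\int P_1v\,P_2v\le\|P_1v+P_2v\|^2$ and absorb the lower-order terms. For $m\ge m_0$ we obtain
$$\int e^{2m\varphi}\big(m^3f^2+m|\nabla f|^2\big)+m\oint e^{2m\varphi}|\nabla_yf|^2\le C\int e^{2m\varphi}(\mathcal Lf)^2+Cm^3\oint e^{2m\varphi}f^2.\tag{24}$$

**Tangential derivatives.** Take $f=\chi_1(y)\chi_2(\rho)w$, with cutoffs that take values in $[0,1]$ and equal one near zero, and with $\operatorname{supp}\chi_1\subset\Gamma$. For some $\kappa\in(0,1/3)$, we have $\varphi\le1-3\kappa$ on the support of $\mathcal Lf$. Choose an interior ball $B_0$ on which $f=w$ and $\varphi\ge1-\kappa$. Define
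$$X_j=m^{3-2j}\sum_{|\alpha|=j}\oint e^{2m\varphi}(\partial_y^\alpha f)^2,\qquad H_j=m^{-2j}\sum_{|\alpha|=j}\int e^{2m\varphi}\big(m^3(\partial_y^\alpha f)^2+m|\nabla\partial_y^\alpha f|^2\big),$$
and let $\mathcal E=e^{2m(1-3\kappa)}\|w\|_{H^1(\Omega)}^2$.

Each $\partial_y^\alpha f$ satisfies the boundary condition. The commutator $[\mathcal L,\partial_y^\alpha]f$ is bounded by $C\sum_{|\alpha'|\le|\alpha|}|\nabla\partial_y^{\alpha'}f|$. Boundary regularity bounds the derivatives of $\mathcal Lf$ by $C\|w\|_{H^1(\Omega)}$. Applying (24) to $\partial_y^\alpha f$ thus gives
$$H_j+X_{j+1}\le C\Big(X_j+\mathcal E+m^{-1}\sum_{i\le j}H_i\Big),\qquad0\le j<d .$$
After increasing $m_0$, induction yields
$$H_0+\sum_{j=1}^dX_j\le C(X_0+\mathcal E).\tag{25}$$

**Sampling.** Partition the boundary chart into cubes $\mathcal Q$ of side $1/m$. The weight $e^{2m\varphi}$ varies by a bounded factor on each. When $m\delta$ is small, each cube meeting $\operatorname{supp}f$ splits into subcubes of side comparable to $\delta$, each containing a sensor. By the mean value inequality and Sobolev embedding,
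$$\int_{\mathcal Q}f^2\le C\delta^{d-1}\sum_{s_i\in\mathcal Q}f(s_i)^2+C\delta^2m^{1-d}\sup_{\mathcal Q}|\nabla_yf|^2,$$
$$m^{1-d}\sup_{\mathcal Q}|\nabla_yf|^2\le C\sum_{j=1}^dm^{2-2j}\int_{\mathcal Q}|\nabla_y^jf|^2 .$$
Summing with the weights, and using $\delta^{d-1}=1/K$ and $\varphi\le1$,
$$X_0\le Cm^3e^{2m}|w|_K^2+C(m\delta)^2\sum_{j=1}^dX_j .$$
For $m\delta\le c$, the last term is absorbed in (25). Therefore
$$m^3e^{2m(1-\kappa)}\|w\|_{B_0}^2\le CH_0\le Cm^3e^{2m}|w|_K^2+Ce^{2m(1-3\kappa)}\|w\|_{H^1(\Omega)}^2,$$
which gives (11). □
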